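# Policy Mirror Ascent Can Take Exponential Time in Average-Reward Markov Decision Processes with Bounded Span

Claude

*Autonomous unpublished manuscript*

## Abstract

In a weakly communicating average-reward MDP, anchored value iteration finds an $\varepsilon$-optimal policy in $O(\|Q^\star\|_{\rm sp}/\varepsilon)$ iterations. The guarantees for $\alpha$-clipped policy mirror ascent depend instead on a mismatch coefficient $C_\alpha$. We ask whether the optimal span can replace this coefficient, and show that it cannot. We construct communicating MDPs with two actions, $O(n^2)$ states and $\|Q^\star\|_{\rm sp}=6$ that value iteration solves in one step. On these MDPs, clipped policy mirror ascent from the uniform policy remains $0.9$-suboptimal for $2^n$ iterations, even with exact policy evaluation. For the Kullback–Leibler and Euclidean divergences, this holds for every constant step size and for every adaptive, state-dependent choice of step sizes above $8^{-n}$. For unrestricted step sizes, we prove a lower bound of $\Omega(|\mathcal S|/\log|\mathcal S|)$.

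## 1 Introduction

Lee, Ryu and Aggarwal [1] analyze a value-based and a policy-based method for weakly communicating MDPs. The first, SAVIC, runs for $O(\|Q^\star\|_{\rm sp}/\varepsilon)$ iterations. The second, SCPMA, runs clipped policy mirror ascent (PMA) for a number of iterations that grows with $C_\alpha$, the largest ratio between the stationary probabilities of two clipped policies. They suggest that better variance reduction might close the gap between the two sample complexities.

This raises a question that comes before sampling. *If the critic were exact, would the optimal span control the number of iterations of clipped PMA?* One might expect so, since in discounted MDPs the mismatch coefficient can be removed from the analysis of PMA [3, 4].

**Contribution.** We answer the question in the negative (see Table 1). Theorem 4.3 and Corollary 4.4 give an exponential lower bound in which the span, the accuracy, the clipping level and the number of actions can all be constants. The bound holds for exact evaluation and for evaluation at the accuracy that SCPMA prescribes, so reducing the variance of the critic cannot remove it. Theorem 2.3 shows that no choice of step sizes gives a guarantee independent of the number of states.

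| Work | Method | Setting | Iterations |
|---|---|---|---|
| [3, 4] | PMA | discounted | $O((1-\gamma)^{-2}\varepsilon^{-1})$ |
| [1, 5] | anchored value iteration | weakly communicating | $O(\Vert Q^\star\Vert_{\rm sp}/\varepsilon)$ |
| [1, 2] | clipped PMA, increasing steps | weakly communicating | $\widetilde O(C_\alpha)$ |
| This work | clipped PMA, steps as in Corollary 4.4 | $\Vert Q^\star\Vert_{\rm sp}=6$, constant $\varepsilon$ | $2^{\Omega(\sqrt{\vert\mathcal S\vert})}$ |
| This work | PMA, arbitrary steps | $\Vert Q^\star\Vert_{\rm sp}=6$, constant $\varepsilon$ | $\Omega(\vert\mathcal S\vert/\log\vert\mathcal S\vert)$ |

*Table 1: Iterations needed for an $\varepsilon$-optimal policy.*

### 1.1 Prior works

**Policy mirror ascent.** Dimension-free rates for discounted MDPs appear in [3, 4]. For average reward, Even-Dar, Kakade and Mansour [6] give guarantees when every policy mixes rapidly, and Arda and Eryilmaz [7] study the stationary mismatch along the iterates. Lee and Ryu [2] introduce $\alpha$-clipping to treat weakly communicating and multichain MDPs.

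**Lower bounds for policy gradient methods.** Li et al. [8] prove an exponential lower bound for the softmax policy gradient method in discounted MDPs, a setting in which PMA is fast. Johnson, Pike-Burke and Rebeschini [9] show that discounted PMA cannot beat the rate $\gamma^k$ while $k$ is small compared with the number of states.

**Policy iteration.** Fearnley [10], building on Friedmann [11], proves that Howard's policy iteration can need exponentially many steps to reach an exact optimum. Our counter in Section 3 uses their idea of a profitable cycle that is kept from closing by a changing distraction. Their results do not give a lower bound for PMA at constant accuracy, because PMA barely reacts to small advantages and a clipped policy never closes a cycle. We need exponentially large advantages and a constant loss of reward while the rewards and the optimal span stay bounded.

### 1.2 Preliminaries and notations

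**Average reward.** All MDPs below are communicating and have $\mathcal A=\{0,1\}$. We identify a policy with $p(s)=\pi(1\mid s)$. The class $\Pi_+$ consists of policies with $0<p<1$, and $\Pi_\alpha$ of those with $\alpha\le p\le1-\alpha$.

For $\pi\in\Pi_+$, let $J^\pi$ be its average reward and $d^\pi$ its stationary distribution. Its value functions satisfy
$$Q^\pi=r-J^\pi+PV^\pi,\qquad V^\pi(s)=\sum_a\pi(a\mid s)Q^\pi(s,a).$$
We write $g^\pi(s)=Q^\pi(s,1)-Q^\pi(s,0)$ and drop the superscript when the policy is clear. The mismatch coefficient is
$$C_\alpha=\max_{s}\max_{\pi,\pi'\in\Pi_\alpha}d^\pi(s)/d^{\pi'}(s).$$

In all our MDPs, rewards lie in $[-5,1]$ and $r(s,1)=1$ at every state. Hence $J^\star=1$, $Q^\star=r-1$ and $\|Q^\star\|_{\rm sp}=6$. One step of value iteration from zero gives an optimal greedy policy. The clipped policy $p\equiv1-\alpha$ earns at least $1-6\alpha$.

**Clipped policy mirror ascent.** Let $D$ be the Bregman divergence of a strictly convex function $h$ that is continuously differentiable in the interior of the simplex. Given an estimate $\hat Q_k$ of $Q^{\pi_k}$, the update is
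$$\pi_{k+1}(\cdot\mid s)=\operatorname*{argmax}_{\omega:\ \min_a\omega(a)\ge\alpha}\Big\{b_k\sum_a\hat Q_k(s,a)\,\omega(a)-D\big(\omega,\pi_k(\cdot\mid s)\big)\Big\},$$
where $\omega$ ranges over distributions on $\mathcal A$. The step size $b_k>0$ may depend on the state, the history and the MDP.

Throughout, $n$ is larger than a suitable absolute constant, and $O(\cdot)$ hides only absolute constants.

## 2 Policy Mirror Ascent with Two Actions

In this section, we isolate the properties of PMA that we use, and introduce our first building block.

### 2.1 Decisive steps

**Definition 2.1.** A step from $\pi\in\Pi_\alpha$ to $\pi'\in\Pi_\alpha$ is *decisive* if the following hold at every state.

- **(D1)** If $g^\pi(s)\le-2^{-14n}$, then $p'(s)\le p(s)$.
- **(D2)** If $g^\pi(s)\ge16^n$, then $p'(s)=1-\alpha$. If $g^\pi(s)\le-16^n$, then $p'(s)=\alpha$.

Let $\psi(p)=\frac{d}{dp}h(1-p,p)$ and $\Psi=\psi(1-\alpha)-\psi(\alpha)$.

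**Lemma 2.2.** *A clipped PMA step is decisive if $\|\hat Q_k-Q^{\pi_k}\|_{\rm sp}\le2^{-14n}$ and $b_k\ge\Psi/(16^n-1)$. For the KL and Euclidean divergences with $\alpha\ge2^{-n}$, the second condition holds whenever $b_k\ge8^{-n}$.*

### 2.2 Ramps

A *ramp* has states $0,\dots,m-1$ and leads to a *target* state, which we give the index $m$. State $0$ is its *base*. Under either action, the next state is drawn from a *leak distribution* $\mu$ with probability $\lambda$. The other moves are listed below, where $c\in(0,1)$. With the remaining probability the state does not change.

| State | Action | Reward | Probability of $l+1$ | Probability of $l-1$ |
|---|---|---|---|---|
| $l\ge1$ | 1 | $1$ | $3/10$ | $2/10$ |
| $l\ge1$ | 0 | $-5$ | $0$ | $5/10$ |
| $l=0$ | 1 | $1$ | $(1-c)/10$ | – |
| $l=0$ | 0 | $c$ | $0$ | – |

Apart from a bonus $c$ at the base, the reward is the drift of the potential $10l$ under these moves, as in reward shaping [12]. Climbing therefore pays only if it reaches the target.

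For a given policy, put
$$f_l=\tfrac35p_l,\qquad\Delta_l=V(l+1)-V(l)+10,\qquad\nu_l=J+\lambda\big(V(l)-\mu V\big).$$
Substituting the table into the Bellman equations gives
$$f_l\Delta_l=(1-f_l)\Delta_{l-1}+2\nu_l,\qquad g_l=\tfrac3{10}(\Delta_l+\Delta_{l-1})\qquad(1\le l<m),\tag{1}$$
$$\nu_0=c+\tfrac{1-c}{10}\,p_0\Delta_0,\qquad g_0=\tfrac{1-c}{10}\Delta_0.\tag{2}$$
We call $\sum_{l<m}\Delta_l=V(m)-V(0)+10m$ the *rise* of the ramp.

A single ramp already rules out dimension-free guarantees.

**Theorem 2.3.** *Consider one ramp with $\lambda=0$ and $c=\frac12$ whose target is its own base. Let $\pi_0$ be uniform, and let $\pi_k\in\Pi_+$ satisfy $(p_{k+1}(s)-p_k(s))\,g^{\pi_k}(s)\ge0$ for all $s$ and $k$. Then $J^\star-J^{\pi_k}>\frac12$ whenever $k+1<m/\log_2(30m)$.*

The hypothesis holds for exact clipped PMA with any divergence and any step sizes. It also holds for the unclipped natural policy gradient method.

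The proof shows that a ramp opens from its far end, a few states at a time. To obtain an exponential bound, we will reverse the sign of the rise at every iteration, so that each step undoes the progress of the previous one.

## 3 A Counter Driven by Policy Improvement

In this section, we build a component whose values produce a signal that changes sign at each of $2^n$ consecutive steps.

### 3.1 Framework overview

We first describe the counter as a system of equations. Its *nodes* are $x_1,y_1$ and $x_i,\bar x_i,y_i$ for $2\le i\le n$. We use the same letter for a node and its value, and write $z$ for the vector of all values. Set $\eta=2^{-20n}$ and $\delta=\eta^2$, and define
$$w_i=x_i-y_i,\qquad w_{n+1}=0,\qquad G_i=1-4w_{i+1},$$
$$\rho_i=8nw_1+\tfrac12-\sum_{j<i}(1-x_j),\qquad\chi=8w_1-1.$$
Each node $v$ has two options, given by affine functions of $z$.

| Node $v$ | $F_{v,0}$ | $F_{v,1}$ |
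|---|---|---|
| $y_i$ | $0$ | $(5x_i-1)/4$ |
| $x_1$ | $0$ | $G_1$ |
| $x_i$, $i\ge2$ | $\eta\rho_i$ | $(1-\delta)\bar x_i+\delta G_i$ |
| $\bar x_i$, $i\ge2$ | $-\eta\rho_i$ | $(1-\delta)x_i+\delta G_i$ |

A *setting* assigns a number $q_v\in[0,1]$ to each node. A vector $z$ is an *approximate solution* for $q$ if
$$\big|z_v-(1-q_v)F_{v,0}(z)-q_vF_{v,1}(z)\big|\le\eta^3\qquad\text{for all }v.$$
Put $\Gamma_v=F_{v,1}-F_{v,0}$.

The pair $x_i,\bar x_i$ stores bit $i$, which is on when both nodes take option 1. The node $y_i$ copies the bit one step later. Thus $w_i$ is a pulse that lasts for one step, and this pulse resets the lower bits. The sign of $\rho_i$ keeps bit $i$ off until all lower bits are on.

**Lemma 3.1.** *(a) Every approximate solution, for any setting, satisfies $\|z\|_\infty\le2^{4n}$.*

*(b) Let $q^0\equiv\frac12$ and $K\le2^n$. For $0\le k\le K$, let $z^k$ be any approximate solution for $q^k$, and set $q^{k+1}_v=\mathbf 1\{\Gamma_v(z^k)>0\}$. Then, for all $k\le K$ and all $v$,*
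$$|\Gamma_v(z^k)|\ge\delta,\qquad\tfrac23\le(-1)^k\chi(z^k)\le8.$$

### 3.2 Realizing the counter in an MDP

Fix an *exit state* $s_\circ$ outside the counter, and put $L=70n$ and $\Lambda=2^{300n^2}$. Every state of the counter has reward $1$ under both actions. Unless stated otherwise, the two actions have the same transitions.

**The constant term.** A *slow state* $u$ moves to $s_\circ$ with probability $1/\Lambda$ and otherwise stays. We treat $u$ as an extra node with $z_u=1$, so that affine functions take the form $F=\sum_va_vz_v$.

**Scales and references.** Assign the scales
$$E_u=1,\qquad E_{x_i}=E_{\bar x_i}=64^{2i-2n-1},\qquad E_{y_i}=64^{2i-2n-2},\qquad E_\chi=64^{-2n-1}.$$
Each node $v$ has a *reference state* $o(v)$. We take $o(u)=s_\circ$ and $o(\bar x_i)=o(x_i)$, while the $o(x_i)$ and $o(y_i)$ are new states. The value $z_v$ will be proportional to $V(v)-V(o(v))$.

**Signed coefficients.** We form the following groups, each with its scale $E$ and a list of functions.

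- The group $y_i$ has the list $0,\ (5x_i-1)/4$.
- The group $x_i,\bar x_i$ has the list $0,\ G_i$, together with $\pm\eta\rho_i$ if $i\ge2$.
- The *clock* group has scale $E_\chi$ and the list $0,\ \chi$.

For $F=\sum_va_vz_v$ in the list of a group, put $\beta_v=a_vE/E_v$. Let $\bar\beta_v$ be the maximum of $|\beta_v|$ over that list. The coefficients of $\rho_i$ have absolute sum at most $18n$, and the choice of scales gives $\sum_v\bar\beta_v\le\frac14$ in every group. Hence, writing $\mathbf e_s$ for a point mass,
$$\mu[F]=\sum_v\Big((\bar\beta_v+\beta_v)\,\mathbf e_v+(\bar\beta_v-\beta_v)\,\mathbf e_{o(v)}\Big)+\Big(1-2\sum_v\bar\beta_v\Big)\mathbf e_{s_\circ}\tag{3}$$
is a probability distribution. Each new reference state moves according to $\mu[0]$ of its group. For the clock group we write $\mu_0=\mu[0]$ and $\mu_1=\mu[\chi]$, and we put $M=\Lambda E_\chi$.

**Overcoming the clipping.** Each node $v\ne u$ is the center $(v,0)$ of a path of states $(v,j)$, $-L\le j\le L$. At interior states, action 1 moves right and action 0 moves left. The left end moves according to $\mu[F_{v,0}]$, and the right end according to $\mu[F_{v,1}]$. The exception is $x_i,\bar x_i$ with $i\ge2$. There the right end moves to the other node of the pair with probability $1-\delta$, and according to $\mu[G_i]$ with probability $\delta$.

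A policy *encodes* a setting $q$ with entries in $\{0,\frac12,1\}$ if, throughout the interior of each path $v$, it has $p=\alpha,\frac12,1-\alpha$ according as $q_v=0,\frac12,1$.

**Lemma 3.2.** *Let the counter be part of a communicating MDP. Let $\alpha\in[2^{-n},\frac13]$, and let $\pi\in\Pi_\alpha$ have $J<1$.*

*(a) From every state of the counter, the expected time to reach $s_\circ$ is at most $2\Lambda$.*

*(b) If $\pi$ encodes $q$, there is an approximate solution $z$ for $q$ such that*
$$\mu_1V-\mu_0V=(1-J)M\chi(z).$$
*If also $J\le\frac12$ and $|\Gamma_v(z)|\ge\delta$, then throughout the interior of path $v$, $g$ has the sign of $\Gamma_v(z)$ and $|g|\ge16^n$.*

## 4 An Exponential Lower Bound

In this section, we connect the counter to two ramps and prove the main result.

### 4.1 Framework overview

The MDP $\mathcal M_n$ consists of the counter and two ramps, numbered 0 and 1. Ramp $\sigma$ has leak distribution $\mu_\sigma$, and its target is the base of the other ramp. The exit state $s_\circ$ is the base of ramp 0. The parameters are
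$$\lambda=\frac{2^{-n}}{\Lambda},\qquad c=\frac{\lambda M}{100}=\frac{2^{-13n}}{6400},\qquad m=8\log_2\frac1\lambda.$$
In particular, $c/20\ge2^{-14n}$ and $\lambda m=o(c)$.

There are $O(n^2)$ states, and every transition probability is a rational number with $O(n^2)$ bits. Every state can reach $s_\circ$. Conversely, $\mu_0$ charges $u$, $x_1$, $y_1$ and their references. The state $o(x_i)$ leads to $x_{i+1}$, $y_{i+1}$ and their references, and $x_i$ leads to $\bar x_i$. Hence $\mathcal M_n$ is communicating.

A good policy circulates through both ramps. The iterates of PMA instead spend nearly all their time near the two bases, and the counter decides which base has the higher value.

**Lemma 4.1.** *Let $\pi\in\Pi_\alpha$ with $\alpha\in[2^{-n},\frac13]$, and suppose $p_l\le\frac12$ for $l\le m/2$ on both ramps. Then $0<J\le2^{2-n}$, and $\nu_0\in[\frac34c,\frac54c]$ on both ramps. The rise of ramp $\sigma$ is within $M/100$ of $(-1)^\sigma(\mu_1V-\mu_0V)$.*

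Call a ramp *shut* if $p_l\le\frac12$ for all $l<m$. Call it *ajar* if there is $l_1\le m$ such that
$$p_l\le\tfrac12\ \ (l<l_1),\qquad p_l=1-\alpha\ \ (l_1+18n\le l<m),\qquad(7/3)^{m-l_1}\le3000/\lambda.$$
The last condition forces $l_1>m/2$. A shut ramp is ajar with $l_1=m$.

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, consider a decisive step.*

*(a) A shut ramp with rise in $[M/2,9M]$ becomes ajar.*

*(b) An ajar ramp with rise at most $-M/2$ becomes shut.*

The proof rests on an asymmetry. A large signal loses a factor of at least $7/3$ per state in the shut part of a ramp, but only about $3/2$ per state in the open part. A negative signal therefore reaches every state that the preceding positive signal opened.

### 4.2 Iteration complexity for communicating MDPs

**Theorem 4.3.** *Consider $\mathcal M_n$, and let $\alpha\in[2^{-n},\frac13]$. If $\pi_0$ is uniform and every step $\pi_k\to\pi_{k+1}$ is decisive, then*
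$$J^\star-J^{\pi_k}\ge1-2^{2-n}\qquad\text{for all }k\le2^n.$$

By Lemma 2.2, the theorem applies to any fixed divergence, any fixed $\alpha\le\frac13$, and any step sizes above a fixed positive number, once $n$ is large. For the two standard divergences, we can also treat very small steps.

**Corollary 4.4.** *Run clipped PMA on $\mathcal M_n$ from the uniform policy, with the KL or Euclidean divergence, $\alpha\in[2^{-n},\frac13]$, and $\|\hat Q_k-Q^{\pi_k}\|_{\rm sp}\le2^{-14n}$. Suppose the step sizes of the first $2^n$ iterations are either all at least $8^{-n}$ or all at most $4^{-n}$. Then*
$$J^\star-J^{\pi_k}\ge0.9\qquad\text{for all }k\le2^n.$$
*Moreover, $C_\alpha\ge2^{14n}$ when $\alpha\le\frac1{12}$.*

The step-size condition covers:

- every constant step size, however it is tuned to the MDP;
- every schedule that varies by a factor of at most $2^n$ over these iterations;
- every nondecreasing schedule with $b_0\ge8^{-n}$.

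On $\mathcal M_n$, SCPMA [1] takes $\alpha=\varepsilon/24$ and asks its critic for accuracy at most $\varepsilon/(8C_\alpha)$. For fixed $\varepsilon\le1$, this meets the accuracy requirement of the corollary. Consequently, with these step sizes, neither early stopping nor a more accurate critic makes its iteration count polynomial in $|\mathcal S|$, $\|Q^\star\|_{\rm sp}$ and $1/\varepsilon$.

## 5 Conclusion

The optimal span controls anchored value iteration but does not control clipped policy mirror ascent. The difference persists with exact evaluation, because intermediate policies can have exponentially large values even when $Q^\star$ is bounded.

Two cases are not settled here. For schedules that mix steps below $8^{-n}$ with steps above $4^{-n}$, we prove only the nearly linear bound of Theorem 2.3. Also, $\mathcal M_n$ has exponentially large diameter and cover time, so a guarantee polynomial in those quantities is not ruled out.

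## A Omitted proofs in Section 2

### A.1 Proof of Lemma 2.2

Let $\hat g=\hat Q_k(s,1)-\hat Q_k(s,0)$, so that $|\hat g-g|\le2^{-14n}$. The function $\psi$ is continuous and strictly increasing. By the optimality condition of the update, $\psi(p')$ is the projection of $\psi(p)+b_k\hat g$ onto $[\psi(\alpha),\psi(1-\alpha)]$. Both (D1) and (D2) follow.

For the KL divergence $\psi(p)=\ln\frac p{1-p}$, and for the Euclidean divergence $\psi(p)=2p-1$. In both cases $\Psi\le2n\le8^{-n}(16^n-1)$. ∎

### A.2 Proof of Theorem 2.3

Here $\nu_l=J\le1$ and the rise is $10m$. Let $l_1$ be the first index with $\Delta_{l_1}\ge0$.

Suppose that $p_l\le\frac12$ for $l\le l_0$, and that $l_1\le l_0$. Since $f_l\le\frac3{10}$ for these $l$, equation (1) gives $\Delta_{l-1}\ge\frac37\min\{\Delta_l,0\}-\frac{20}7$. Hence $\Delta_l\ge-5$ for $l\le l_1$.

For the uniform policy, (2) now gives $J\ge\frac12-\frac5{40}=\frac38$. The performance difference identity
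$$J^{\pi_{k+1}}-J^{\pi_k}=\sum_sd^{\pi_{k+1}}(s)\big(p_{k+1}(s)-p_k(s)\big)g^{\pi_k}(s)\ge0$$
shows that $J\ge\frac38$ at every iterate.

By (1), $\Delta_l>0$ for all $l>l_1$, so every $\Delta_l$ is at most $15m$. Equation (1) also gives $\Delta_l\ge2^{l-l_1}$ for $l_1<l\le l_0$. Thus
$$l_1\ge l_0-\log_2(15m),$$
which is also trivially true when $l_1>l_0$.

For $l<l_1$ we have $g_l<0$. The next policy therefore has $p_l\le\frac12$ for $l\le\min\{l_0,l_1-1\}$. Starting from $l_0=m-1$, induction gives $l_1\ge m-(k+1)\log_2(30m)$ at iteration $k$. While this is positive, $\Delta_0<0$, and (2) gives $J<\frac12$. ∎

## B Omitted proofs in Section 3

### B.1 Proof of Lemma 3.1

**(a)** Put $Z=\max\{1,\|z\|_\infty\}$ and $X_i=\max\{|x_i|,|\bar x_i|\}$, with $X_1=|x_1|$ and $X_{n+1}=0$. For $i\ge2$, the equation at a node $v$ attaining $X_i$ gives
$$(1-q_v+q_v\delta)X_i\le(1-q_v)\eta|\rho_i|+q_v\delta|G_i|+\eta^3.$$
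Hence $X_i\le|G_i|+\eta|\rho_i|+\eta$. We also have $|\rho_i|\le18nZ$ and $|y_i|\le\frac54X_i+\frac14+\eta^3$. Therefore, for all $i\ge1$,
$$X_i\le9X_{i+1}+3+18n\eta Z.$$
It follows that $Z\le9^n(1+18n\eta Z)$, and so $Z\le2\cdot9^n\le2^{4n}$.

**(b)** *Ideal values.* Consider a setting that is $\{0,1\}$-valued or identically $\frac12$, and let $i\ge2$. If the pair $(q_{x_i},q_{\bar x_i})$ equals $(1,1)$, then $x_i$ and $\bar x_i$ are within $\eta^3/\delta=\eta$ of $G_i$. Otherwise, by (a),
$$X_i\le2(\eta|\rho_i|+\delta|G_i|+\eta^3)\le2^{-15n}.$$

Define *ideal values* recursively, from $i=n$ down to $i=1$. For $i\ge2$, set $x_i=G_i$ if the pair is $(1,1)$ and $x_i=0$ otherwise. Set $x_1=q_{x_1}G_1$ and $y_i=q_{y_i}(5x_i-1)/4$.

The deviation of $x_i$ from its ideal value is at most $9$ times that of $x_{i+1}$, plus $O(2^{-15n})$. Thus $x_i$, $y_i$, $G_i$, $\rho_i$ and $\chi$ are all within $2^{-10n}$ of their ideal values.

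*Signs within a pair.* Suppose $|G_i|,|\rho_i|\in[\frac13,9n]$, which holds in every case below. Solving the two equations of the pair gives the following values, up to factors $1+o(1)$.

| $(q_{x_i},q_{\bar x_i})$ | $\Gamma_{x_i}$ | $\Gamma_{\bar x_i}$ |
|---|---|---|
| $(1,1)$ | $G_i$ | $G_i$ |
| $(0,1)$ | $2\delta G_i$ | $2\eta\rho_i$ |
| $(1,0)$ | $-2\eta\rho_i$ | $2\delta G_i$ |
| $(0,0)$ | $-2\eta\rho_i$ | $2\eta\rho_i$ |
| $(\frac12,\frac12)$ | $-\frac43\eta\rho_i$ | $\frac43\eta\rho_i$ |

For example, in the second row $\Gamma_{x_i}=\delta(2-\delta)(G_i-\eta\rho_i)+O(\eta^3)$ and $\Gamma_{\bar x_i}=(2-\delta)\eta\rho_i+\delta G_i+O(\eta^3)$. In the last row $x_i=\eta\rho_i/3+O(n\delta)$ and $\bar x_i=-\eta\rho_i/3+O(n\delta)$.

*Two kinds of settings.* Let $1\le t\le2^n-2$ have binary digits $t_1,\dots,t_n$, least significant first. Let $j$ be the first index with $t_j=0$. In both kinds of settings below, all nodes of index $i$ take option 1 when $t_i=1$. Conditions on $\bar x_1$ are to be ignored.

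- **Rest$(t)$.** If $t_i=0$, then $q_{x_i}=q_{y_i}=0$. If moreover $t$ is odd, then $q_{\bar x_i}=1$. If $t$ is even, $q_{\bar x_i}$ may be $0$ or $1$.
- **Carry$(t)$.** The triple $(q_{x_i},q_{\bar x_i},q_{y_i})$ equals $(1,1,0)$ for $i=j$, and $(1,0,0)$ for the other $i$ with $t_i=0$.

We check three transitions, using ideal values.

*From $q^0$ to Rest$(1)$.* For $i\ge2$ we have $x_i=0$ and $y_i=-\frac18$. Hence $G_i=\frac12$ for $i<n$, and
$$x_1=\tfrac14,\qquad y_1=\tfrac1{32},\qquad w_1=\tfrac7{32},\qquad\chi=\tfrac34,\qquad\rho_i\ge\tfrac34n.$$
So $\Gamma_{x_1}=\frac12$ and $\Gamma_{y_1}=\frac1{16}$. For $i\ge2$, we have $\Gamma_{y_i}=-\frac14$ and the pair moves to $(0,1)$.

*From Rest$(t)$ to Carry$(t)$.* Here $x_i=y_i=t_i$, $w_i=0$, $G_i=1$ and $\chi=-1$. The nodes $y_i$ and the bits that are on keep their options.

If $j=1$, then $x_1$ moves to option 1. If $j\ge2$, then $t$ is odd and $\rho_j=\frac12$, so pair $j$ moves from $(0,1)$ to $(1,1)$. For $i>j$ with $t_i=0$, we have $\rho_i\le-\frac12$, so the pair moves to $(1,0)$.

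*From Carry$(t)$ to Rest$(t+1)$.* For $i>j$ we have $x_i=y_i=t_i$. At index $j$ we have $x_j=1$, $y_j=0$ and $w_j=1$. Downward induction gives $G_i=x_i=-3$, $y_i=-4$ and $w_i=1$ for $i<j$. Thus $\chi=7$ and $\rho_i\ge4n$.

All nodes of index below $j$ move to option 0. At index $j$, the bit stays on and $y_j$ moves to option 1. Above $j$, pairs at $(1,0)$ move to $(0,1)$ and nothing else changes. If any bit was reset, then $t+1$ is even, so the result is Rest$(t+1)$.

Hence $q^{2t-1}$ is Rest$(t)$ and $q^{2t}$ is Carry$(t)$ throughout the stated range. In each case $|\Gamma_v|\ge\delta$, and the ideal value of $(-1)^k\chi$ is $\frac34$, $1$ or $7$. ∎

### B.2 Proof of Lemma 3.2

**(a)** Put $T=2L\,2^{2nL}$. From anywhere on a path, an end is reached within $2L$ steps with probability at least $\alpha^{2L}$. The expected time to reach an end is therefore at most $T$.

Each visit to an end produces a draw from a distribution (3) with probability at least $\delta$. Each such draw gives $s_\circ$ with probability at least $\frac12$. The slow state is entered at most once before $s_\circ$ is reached. The expected time is thus at most $2(T+1)/\delta+\Lambda\le2\Lambda$.

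**(b)** Put $U=(1-J)\Lambda$ and
$$z_v=\frac{V(v)-V(o(v))}{UE_v}.$$
The Bellman equation at $u$ gives $z_u=1$. By (3), in a group of scale $E$,
$$\mu[F]V-\mu[0]V=\sum_v\beta_v\big(V(v)-V(o(v))\big)=UE\,F(z).$$
For the clock group, this is the claimed identity.

Every step in the counter contributes $1-J$ to the value. The left end ($a=0$) and the right end ($a=1$) of path $v$ therefore have value
$$V(o(v))+UE_vF_{v,a}(z)+O(1-J).$$
Let $P_j$ be the probability of reaching the right end before the left end, starting from $(v,j)$. Then
$$V(v,j)=V(o(v))+UE_v\big(F_{v,0}(z)+P_j\Gamma_v(z)\big)+O\big((1-J)T\big).\tag{4}$$

Take $j=0$. Then $z$ solves the equations for the setting with entries $P_0$, with error $O(T/(\Lambda E_v))\le\eta^3/2$. By Lemma 3.1(a), $|\Gamma_v|\le2^{5n}$. The gambler's ruin formula gives $|P_0-q_v|\le(\frac\alpha{1-\alpha})^L\le2^{-70n}$. So $z$ is an approximate solution for $q$.

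The $2L$ increments $P_{j+1}-P_j$ are positive and sum to one, and consecutive increments have ratio in $[\alpha,1/\alpha]$. Each is therefore at least $1/T$. Since $g(v,j)=V(v,j+1)-V(v,j-1)$, equation (4) gives
$$\operatorname{sign}(\Gamma_v)\,g(v,j)\ge(1-J)\big(\Lambda E_v\delta/T-O(T)\big)\ge16^n.$$
The last inequality uses $T=140n\,2^{140n^2}$ and $\Lambda=2^{300n^2}$. ∎

## C Omitted proofs in Section 4

### C.1 Bounds valid for every clipped policy

Fix $\pi\in\Pi_\alpha$ and shift $V$ so that $V(s_\circ)=0$. Since action 0 is used on the ramps, $-5\le J<1$.

From a ramp state, the expected time to reach $s_\circ$ is at most $1/\lambda+2\Lambda\le2/\lambda$. Hence $|V|\le12/\lambda$ on the ramps. Together with Lemma 3.2(a), this gives
$$0\le\mu_\sigma V\le2(1-J)\Lambda,\qquad|\nu_l|\le20,\qquad|\Delta_l|\le25/\lambda.\tag{5}$$
By definition,
$$\nu_l-\nu_0=\lambda\sum_{j<l}(\Delta_j-10).\tag{6}$$
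Equations (1) and (5) imply the following growth property.

**(G)** If $p_l\le\frac12$ and $|\Delta_{l-1}|\ge400$, then $\Delta_l$ has the same sign as $\Delta_{l-1}$, and $|\Delta_l|\ge2|\Delta_{l-1}|$.

### C.2 Proof of Lemma 4.1

Consider either ramp. We have $|\Delta_l|<400$ for $l\le m/4$. Otherwise (G) would give $|\Delta_{m/2}|\ge400\cdot2^{m/4}=400/\lambda^2$, contradicting (5). By (6), $\nu_l=\nu_0+O(\lambda m)$ for $l\le m/4$.

Rewrite (1) as
$$\Delta_{l-1}=\frac{f_l}{1-f_l}\Delta_l-\frac{2}{1-f_l}\nu_l.\tag{7}$$
When $p_l\le\frac12$, the two coefficients are at most $\frac37$ and $\frac{20}7$. Iterating from $l=m/4$ gives $\Delta_0=-W\nu_0+O(\lambda m)$ for some $W\in[0,5]$.

Substituting into (2) gives $(1+W')\nu_0=c+O(\lambda m)$ with $W'\in[0,\frac14]$. Since $\lambda m=o(c)$, we obtain $\nu_0\in[\frac34c,\frac54c]$.

On ramp 0, $J=\nu_0+\lambda\mu_0V$. By (5), $J>0$, and then $J\le\frac54c+2\lambda\Lambda\le2^{2-n}$.

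Finally, subtract the definitions of $\nu_0$ on the two ramps. The value of base 1 minus that of base 0 differs from $\mu_1V-\mu_0V$ by at most $c/(2\lambda)=M/200$. Since $10m\le M/200$, the claim about the rises follows. ∎

### C.3 Proof of Lemma 4.2

**(a)** Some $\Delta_j$ is at least $M/(2m)\ge400$, so $\Delta_{m-1}>0$ by (G). By (G) again, every $\Delta_l$ exceeds $-400$. Then (6) gives $\nu_l\ge\nu_0-410\lambda m\ge c/2$ for all $l<m$.

Let $l_1$ be the first index with $\Delta_{l_1}\ge0$. For $l>l_1$, equation (1) gives $\Delta_l\ge\frac73\Delta_{l-1}+\frac{10}3c$, and hence
$$\Delta_l\ge c\,(7/3)^{l-l_1}.$$
On the other hand, $\Delta_{m-1}\le9M+400m\le10M$. Since $M/c=100/\lambda$, it follows that $(7/3)^{m-l_1}\le3000/\lambda$.

For $l\ge l_1+18n$, we have $g_l\ge\frac3{10}c\,2^{18n}\ge16^n$. By (D2), these states move to $1-\alpha$.

For $1\le l<l_1$, we have $\Delta_l<0$, so $\Delta_{l-1}\le-c$ by (7). Thus $g_l\le-c/20$ for all $0\le l<l_1$. By (D1), these states keep $p_l\le\frac12$. The ramp is now ajar.

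**(b)** Some $\Delta_j$ is at most $-M/(2m)$, and by (G) we may take $j\ge l_1-1$. We propagate this bound in both directions.

Fix $l\ge1$ and put $\phi=\min\{f_l,1-f_l\}\ge\frac35\alpha$. Suppose one of $\Delta_{l-1},\Delta_l$ is at most $-B$, where $B\ge16^n$. By (1) and $|\nu_l|\le20$, the other is at most
$$-0.99\,\frac{\phi}{1-\phi}\,B.$$
The factor $0.99\,\phi/(1-\phi)$ is always at least $\alpha/2$. When $p_l=1-\alpha$, we have $f_l\in[\frac25,\frac35]$, and the factor is at least $0.66\ge\sqrt{3/7}$.

At most $18n$ indices in $[l_1,m-1]$ have $p_l\ne1-\alpha$. Moving outward from $j$, we obtain for all $l_1-1\le l<m$
$$\Delta_l\le-\frac M{2m}\Big(\frac\alpha2\Big)^{18n}\Big(\frac\lambda{3000}\Big)^{1/2}\le-2\cdot16^n.$$
The last inequality holds because $M\sqrt\lambda=2^{150n^2-O(n)}$ and $\alpha\ge2^{-n}$. It also ensures that $B\ge16^n$ at every step of the propagation. So $g_l\le-16^n$ for $l\ge l_1$, and by (D2) these states move to $\alpha$.

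It remains to treat $l<l_1$. Let $j_0\le l_1-1$ be the first index with $\Delta_{j_0}\le-400$. By (G), $\Delta_l\le-400$ for $j_0\le l<l_1$. For $l\le j_0$, equation (6) gives $\nu_l\ge c/2$. Downward induction with (7) then gives $\Delta_l\le-c$ for $l<j_0$.

Thus $g_l\le-c/20$ for all $l<l_1$, and by (D1) these states keep $p_l\le\frac12$. The ramp is now shut. ∎

### C.4 Proof of Theorem 4.3

We show by induction on $k\le2^n$ that:

- $\pi_k$ encodes the setting $q^k$ of Lemma 3.1;
- ramp $k\bmod2$ is shut, and the other ramp is ajar.

Both statements hold for the uniform policy. Suppose they hold at iteration $k$. Lemma 4.1 gives $0<J^{\pi_k}\le2^{2-n}$, which is the claimed bound.

Let $z^k$ be the approximate solution from Lemma 3.2(b). By Lemma 3.1, $|\Gamma_v(z^k)|\ge\delta$ for all $v$. Lemma 3.2(b) and (D2) then show that $\pi_{k+1}$ encodes $q^{k+1}$.

Moreover,
$$(-1)^k(\mu_1V-\mu_0V)\in\big[\tfrac23(1-J)M,\ 8M\big].$$
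By Lemma 4.1, the shut ramp has rise in $[M/2,9M]$ and the other ramp has rise at most $-M/2$. By Lemma 4.2, the two ramps exchange roles. ∎

### C.5 Proof of Corollary 4.4

The case $b_k\ge8^{-n}$ follows from Lemma 2.2 and Theorem 4.3. For the remaining claims, we first bound $J$ by stationary probabilities. Write $(\sigma,l)$ for state $l$ of ramp $\sigma$.

**A flow bound.** Let $\Phi(\sigma,l)=10l$ for $l<m$, and let $\Phi=0$ on the counter. The stationary mean of the increment of $\Phi$ is zero. Subtracting it from the stationary mean of the reward gives
$$J\le c+10m\lambda+d^\pi(\text{counter})+10m(\varphi_0+\varphi_1),$$
where $\varphi_\sigma$ is the stationary rate of upward moves from $(\sigma,m-1)$. By Lemma 3.2(a), $d^\pi(\text{counter})\le2\lambda\Lambda$.

The states above $(\sigma,l)$ on its ramp can be entered only from $(\sigma,l)$. Balancing the flow into and out of this set gives $\varphi_\sigma\le d^\pi(\sigma,l)$. Therefore, for $1\le l<m$,
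$$J\le2^{2-n}+10m\sum_\sigma d^\pi(\sigma,l).\tag{8}$$
For $1\le l<m-1$, the same balance gives
$$d^\pi(\sigma,l+1)\le\frac{f_l}{1-f_{l+1}}\,d^\pi(\sigma,l).\tag{9}$$

**Small steps.** Let $l_0=\lfloor n/4\rfloor$. We claim that $p_l\in[0.4,0.6]$ for $l\le l_0$ on both ramps, at all iterations $k\le2^n$.

As long as this holds, (2) and (5) give $|\Delta_0|\le600$, and (1) then gives $|\Delta_l|\le600\cdot4^l$ for $l\le l_0$. Hence $|\hat g_l|=O(2^{n/2})$. Both divergences have $\psi'\ge2$, so one step changes $p_l$ by $O(4^{-n}2^{n/2})$. Over $2^n$ steps the total change is $O(2^{-n/2})$, which proves the claim by induction.

Now (8) and (9) give
$$J^{\pi_k}\le2^{2-n}+20m\,(9/16)^{l_0-1}\le0.1.$$

**The mismatch coefficient.** If $\alpha\le\frac1{12}$, the policy $p\equiv1-\alpha$ has $J\ge\frac12$. By (8), it gives mass at least $1/(50m)$ to one of the states $(\sigma,m-1)$. By (9), the uniform policy gives that state mass at most $(3/7)^{m-2}$. Hence
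$$C_\alpha\ge\frac{(7/3)^{m-2}}{50m}\ge2^{14n}.$$
∎
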